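\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\I}{\mathcal{I}}
\newcommand{\runin}[1]{\par\vspace{1mm}\noindent\textbf{#1}}

\title{Massively Parallel Single-Source SimRanks by Pointer Jumping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SimRank scores two nodes of a directed graph by how similar their in-neighbors are. Luo and Zhu showed that the scores between one source and all $n$ nodes can be approximated in $O(\log^2\log n)$ rounds of Massively Parallel Computation (MPC) with strongly sub-linear space per machine. Their proof relies on a deep algorithm for sampling independent random walks in directed graphs.

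We give a short proof that does without this algorithm. As in the coalescing-walk estimator of Fogaras and R\'acz, we sample shallow forests in which two nodes share a root with probability close to their SimRank. We then find the roots by pointer jumping. The only results we import are parallel sorting and Hoeffding's inequality. For a constant decay factor, a constant $\alpha\in(0,1)$ and any absolute error $\epsilon\ge 1/\mathrm{poly}(n)$, the algorithm succeeds with high probability in $O(\log\log(4/\epsilon))\subseteq O(\log\log n)$ rounds. On a graph with $m$ edges it uses $n^{\alpha}$ space per machine and $O(m+n\epsilon^{-2}\log n\log(2/\epsilon))$ space in total. For constant $\epsilon$ this means $O(1)$ rounds and $O(m+n\log n)$ total space.
\end{abstract}

\section{Introduction}

Many graph mining tasks, such as link prediction~\cite{LK07} and query rewriting~\cite{AGC08}, need a numerical measure of how alike two nodes are. SimRank, due to Jeh and Widom~\cite{JW02}, obtains one from the link structure alone. Fix a decay factor $c\in(0,1)$ and write $\I(v)$ for the set of in-neighbors of $v$. Then
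\begin{equation}\label{eq:def}
s(u,v)=
\begin{cases}
1, & u=v,\\[1mm]
\dfrac{c}{|\I(u)|\,|\I(v)|}\displaystyle\sum_{u'\in\I(u)}\sum_{v'\in\I(v)}s(u',v'), & u\ne v,
\end{cases}
\end{equation}
where the second line is read as $0$ if $\I(u)$ or $\I(v)$ is empty.

\subsection{Distributed SimRank Computation}

A \emph{single-source} query names a node $z$ and asks for $s(z,u)$ for every node $u$, up to an absolute error $\epsilon$. CloudWalker~\cite{Li15}, UniWalk~\cite{Song18} and DISK~\cite{DISK} answer such queries on clusters. Luo and Zhu~\cite{LZ} examined these systems in the MPC model~\cite{KSV10}. By their analysis, each needs $\Omega(\log n)$ rounds or $\Omega(n)$ space on some machine, for a graph with $n$ nodes and $m$ edges.

Luo and Zhu then gave an algorithm that avoids both costs. It runs in $O(\log^2\log n)$ rounds on machines of space $S=n^{\alpha}$, and for constant $\epsilon$ it is stated to use $\tilde O((m+n)/S)$ machines~\cite[Theorems 1, 4 and 5]{LZ}. We know of no other proof of this result.

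Their algorithm first generates \emph{independent} walks from all nodes. For this it runs logarithmically many copies of the directed walk sampler of \L\k{a}cki, Mitrovi\'c, Onak and Sankowski~\cite{LMOS20}, which is itself built on an involved PageRank algorithm. The number of walks of each length is fixed in advance, so the walks must be shuffled, and reweighted to correct for rounding. Finally, the walks are cut into tuples to detect meetings, and repeated meetings are removed.

\runin{Question.} \emph{Can the theorem of Luo and Zhu be proved directly, without a sampler for independent walks?}

\begin{table}[t]
\centering\small
\caption{Single-source SimRank with absolute error $\epsilon>3/n$ and space $n^\alpha$ per machine, for constants $c,\alpha\in(0,1)$.}\label{tab:compare}
\vspace{1mm}
\begin{tabular}{lll}
\toprule
Algorithm & Rounds & Total space\\
\midrule
Luo and Zhu~\cite{LZ} & $O(\log^2\log n)$ & $O\big(m\log n+n^{1+o(1)}\log^{4.5}n+n(\epsilon-3/n)^{-2}\log^{3+o(1)}n\big)$\\[1mm]
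Theorem~\ref{thm:main} & $O(\log\log(4/\epsilon))$ & $O\big(m+n\epsilon^{-2}\log n\log(2/\epsilon)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Main Results}

It can, and the direct proof gives better bounds.

\begin{theorem}\label{thm:main}
Fix constants $c,\alpha\in(0,1)$ and $p,q\ge1$, and let $n$ be sufficiently large. There is an MPC algorithm that takes a directed graph with $n$ nodes and $m$ edges, a source $z$ and an error $\epsilon\in[n^{-p},1)$, and outputs values $\tilde s(z,u)$ with
\[
\Pr\big[\,|\tilde s(z,u)-s(z,u)|\le\epsilon\text{ for all nodes }u\,\big]\ \ge\ 1-n^{-q}.
\]
It always runs in $O(\log\log(4/\epsilon))\subseteq O(\log\log n)$ rounds, with space $S=n^{\alpha}$ per machine, on
\[
M=O\!\left(\frac{m+n\epsilon^{-2}\log n\log(2/\epsilon)}{S}\right)
\]
machines. In particular, $M=\tilde O((m+n)/S)$ if $\epsilon$ is a constant or, more generally, $\epsilon\ge1/\mathrm{polylog}(n)$.
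\end{theorem}

This contains the main theorem of~\cite{LZ}. It also meets the detailed bounds stated there for every $\epsilon>3/n$ (Table~\ref{tab:compare}), and it covers the extension to polynomially small error and failure probability in their appendix.

The idea is that SimRank concerns two walks only until they first meet. We may therefore merge any walks that reach the same node at the same step. Merged walks form a forest, and a meeting is just a common root. A node needs only one outgoing pointer per step, however many walks pass through it, so pointer jumping applies with no growth in space.

\runin{Relation to Earlier Work.} The ingredients are known. Estimating SimRank with coalescing walks stored as trees is due to Fogaras and R\'acz~\cite{FR05}. The $\sqrt c$ stopping rule is due to Tian and Xiao~\cite{TX16}, and READS~\cite{READS} indexes SimRank by forests of merging walks of this kind. Lemma~\ref{lem:forest} is a version of these estimators, combined with the geometric convergence of the SimRank iteration~\cite{LVGT08}. Pointer jumping goes back to Wyllie~\cite{Wyllie}. It has been used to double dependent random walks in the PRAM model~\cite{KNP99}, in MapReduce~\cite{BCX11}, and in MPC on a sampled layered graph much like ours~\cite{ASW19}. Our contribution is the observation that these ideas together replace the machinery of~\cite{LZ,LMOS20} for this problem, and the resulting bounds.

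\section{Preliminaries}

The graph $G=(V,E)$ has $V=\{1,\dots,n\}$ and no parallel edges, so $m\le n^2$. We write $\log$ for the base-$2$ logarithm, and $\tilde O$ hides factors polylogarithmic in $n$. Hidden constants may depend on $c,\alpha,p,q$.

\subsection{Distributed Computation Model}

\runin{Space and Communication Rounds.} There are $M$ machines, each with $S$ words of $O(\log n)$ bits. In one round, every machine computes locally and then sends and receives at most $S$ words. Machines can privately toss biased coins and draw uniform integers from a range. All of them know $n$, $z$ and the parameters. The edges start out evenly distributed, in any order, and the output is also left distributed.

\runin{Basic Operations.} The only MPC algorithm that we import is sorting, which~\cite{LZ} also uses.

\begin{fact}[Goodrich~\cite{Goodrich99}; see also~\cite{GSZ11}]\label{fact:sort}
Suppose that each of $M$ machines holds $B\ge2$ items of $O(1)$ words. The items can be sorted deterministically, so that machine $i$ holds the $i$-th block of $B$ items, in $O(\log_B(MB))$ rounds with $O(B)$ space per machine.
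\end{fact}

We use it mostly through one standard consequence. A \emph{record} is a pair (key, value) of integers of $O(\log n)$ bits. A \emph{query} is an interval $[a,b]$ of keys, and its \emph{answer} is the sum of the values of all records with key in $[a,b]$. If exactly one record has key $a$, then the query $[a,a]$ reads its value.

\begin{lemma}\label{lem:query}
Let $B=n^{\Theta(1)}$ and $M\le n^{O(1)}$. If every machine holds $O(B)$ records and $O(B)$ queries, then every machine can learn the answers to its queries deterministically in $O(1)$ rounds with $O(B)$ space per machine.
\end{lemma}

Any number of the queries may ask for the same key. The proofs of all lemmas and theorems are in Appendix~\ref{app:proofs}.

\subsection{Approximate SimRank Computation}

The right side of Equation~\eqref{eq:def} maps $[0,1]^{V\times V}$ to itself and contracts the maximum norm by the factor $c$. Hence $s$ is well defined and takes values in $[0,1]$. We estimate it by averaging, using the following inequality.

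\begin{fact}[Hoeffding~\cite{Hoeffding}]\label{fact:hoeffding}
If $X_1,\dots,X_N\in[0,1]$ are independent, each with mean $\mu$, then $\Pr\big[\,|\frac1N\sum_jX_j-\mu|\ge\lambda\,\big]\le2e^{-2N\lambda^2}$ for every $\lambda>0$.
\end{fact}

Let $k\ge0$ be the least integer with $c^{2^k}\le\epsilon/2$. The depth of our forests and their number are
\begin{equation}\label{eq:param}
L=2^k=O(\log(2/\epsilon)),\qquad N=\big\lceil 2\epsilon^{-2}\ln(2n^{q+1})\big\rceil .
\end{equation}

\section{Warm-Up: SimRank from One Forest}\label{sec:forest}

Create a \emph{cell} $(t,v)$ for each layer $t\in\{0,\dots,L\}$ and each node $v$. Independently of all other cells, the cell $(t,v)$ chooses a pointer $\pi(t,v)$ as follows.
\begin{itemize}
\item If $t\ge1$ and $\I(v)\neq\emptyset$, then with probability $\sqrt c$ it points to $(t-1,w)$, where $w$ is uniform in $\I(v)$.
\item In all remaining cases it points to itself, and we call it a \emph{root}.
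\end{itemize}
Every pointer of a non-root goes down one layer, and layer $0$ consists of roots. So $L$ steps lead from any cell $x$ to its root $\rho(x)=\pi^L(x)$.

\begin{lemma}\label{lem:forest}
For all $u,v\in V$ and $0\le t\le L$,
\[
\big|\Pr[\rho(t,u)=\rho(t,v)]-s(u,v)\big|\le c^t .
\]
\end{lemma}

Thus one forest gives, for every $u$ at once, a bit whose mean is within $\epsilon/2$ of $s(z,u)$. Following the pointers one step at a time takes $L$ batches of queries. That is already $O(1)$ for constant $\epsilon$, but it is $\Theta(\log n)$ when $\epsilon$ is polynomially small.

\section{An $O(\log\log n)$-Round Algorithm with Sub-linear Space}

Algorithm~\ref{alg:main} samples $N$ independent forests and finds their roots in $k=\log L$ batches. We write $(j,t,v)$ for the cell $(t,v)$ of the $j$-th forest.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
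\Input{graph $G$; source $z$; parameters $k,L,N$ from Equation~\eqref{eq:param}}
\Output{$\tilde s(z,u)$ for every $u\in V$}
Sample $N$ independent forests, and set $P(x)\gets\pi(x)$ for every cell $x$\;
\For{$i=1$ \KwTo $k$}{
  $P(x)\gets P(P(x))$ simultaneously for all cells $x$\;
}
For all $j$ and $u$, set $X_j(u)\gets1$ if $P(j,L,u)=P(j,L,z)$, and $X_j(u)\gets0$ otherwise\;
For all $u$, output $\tilde s(z,u)=\frac1N\sum_{j=1}^NX_j(u)$\;
\caption{Single-source SimRank by pointer jumping}\label{alg:main}
\end{algorithm}

Each iteration replaces $P$ by $P\circ P$, so $P=\pi^{2^i}$ after $i$ iterations. When the loop ends,
\begin{equation}\label{eq:jump}
P=\pi^{L}=\rho .
\end{equation}

\section{Detailed MPC Operations}\label{sec:mpc}

Let $B=\lfloor n^\alpha/C\rfloor$ for a large constant $C$, and use
\begin{equation}\label{eq:M}
M=\left\lceil\frac{m+N(L+1)n}{B}\right\rceil
\end{equation}
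machines. Number the $N(L+1)n$ cells lexicographically, identify each cell with its number, and let machine $i$ create the $i$-th block of $B$ cells. Each machine now holds at most $B$ cells and at most $B$ edges.\footnote{A bound of $2B$ edges is enough. For the random initial placement assumed in~\cite{LZ}, the Chernoff bound gives this except with probability $Me^{-B/3}=n^{-\omega(1)}$.}

Since $\epsilon\ge n^{-p}$, we have $M\le n^{O(1)}$, and a cell number fits in $O(1)$ words. In each batch below, a cell or an edge contributes $O(1)$ records and queries, which are discarded afterwards. So Lemma~\ref{lem:query} applies to every batch.

\runin{Sampling the Forests in $O(1)$ Rounds.} Sort the edges $(w,v)$ by their head $v$ using Fact~\ref{fact:sort}, padding with dummy items that sort last. The position of an edge gives it a rank in $\{1,\dots,m\}$. Then run two batches.
\begin{enumerate}
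\item Each edge $(w,v)$ contributes the record $(v,1)$. Each cell $(j,t,v)$ asks the queries $[0,v-1]$ and $[v,v]$ and receives answers $a$ and $d$. Then $d=|\I(v)|$, and the edges into $v$ have ranks $a+1,\dots,a+d$.
\item Each edge $(w,v)$ of rank $r$ contributes the record $(r,w)$. If $t\ge1$ and $d\ge1$, the cell $(j,t,v)$ tosses a coin that shows heads with probability $\sqrt c$. On heads it draws $r$ uniformly from $\{a+1,\dots,a+d\}$, reads the value $w$ at key $r$, and points to $(j,t-1,w)$. Every other cell points to itself.
\end{enumerate}
This is exactly the distribution of Section~\ref{sec:forest}.

\runin{One Jump in $O(1)$ Rounds.} Each cell $x$ contributes the record $(x,P(x))$ and reads the value at key $P(x)$. That value is $P(P(x))$.

\runin{Computing SimRanks in $O(1)$ Rounds.} With the records $(x,P(x))$ for the final $P$, each cell $(j,L,u)$ reads the value at key $(j,L,z)$ and so learns $X_j(u)$. In a last batch it contributes the record $(u,X_j(u))$. The cell $(1,L,u)$ asks the query $[u,u]$ and outputs the answer divided by $N$.

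\section{Summary of the Results}

\runin{Round and Space Complexity.} The algorithm consists of one sort and $k+4$ batches of queries, and it stores $O(1)$ words per edge and per cell.

\begin{theorem}\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} always runs in $O(\log\log(4/\epsilon))$ rounds, with space $S=n^\alpha$ per machine and total space $MS=O(m+n\epsilon^{-2}\log n\log(2/\epsilon))$.
\end{theorem}

\runin{Accuracy Analysis.} Within one forest, the bits $X_j(u)$ for different $u$ may be strongly correlated. This does no harm, because we use independence only across forests and take a union bound across nodes.

\begin{theorem}\label{thm:error}
With probability at least $1-n^{-q}$, Algorithm~\ref{alg:main} has $|\tilde s(z,u)-s(z,u)|\le\epsilon$ for all $u\in V$.
\end{theorem}

Theorems~\ref{thm:cost} and~\ref{thm:error} together give Theorem~\ref{thm:main}.

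\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:query}}

\begin{proof}
Replace each query $[a,b]$ by a left marker with key $a$ and a right marker with key $b$. Both have value $0$ and carry the address of the query. Pad with dummy items of value $0$ so that all machines hold the same number $\Theta(B)$ of items. Sort by key using Fact~\ref{fact:sort}; among equal keys, put left markers first, then records, then right markers. The records between the two markers of a query are now exactly those with key in $[a,b]$. Its answer is therefore the difference of the prefix sums of the values at its two markers.

We compute the prefix sums as in~\cite[Section 2.1]{GSZ11}. View the machines as the leaves of a $B$-ary tree of depth $\lceil\log_BM\rceil=O(1)$, and host each internal node on its leftmost leaf. An upward pass finds the total value in every subtree. A downward pass tells every subtree the total value to its left, and each machine then finishes locally. A machine hosts $O(1)$ tree nodes, so it handles $O(B)$ words.

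Finally, each marker sends its prefix sum to its address. A machine receives two numbers for each of its own $O(B)$ queries.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forest}}

\begin{proof}
Write $\sigma_t(u,v)=\Pr[\rho(t,u)=\rho(t,v)]$ and use induction on $t$. For $t=0$ the claim holds because $\sigma_0$ and $s$ take values in $[0,1]$. For $u=v$ both quantities equal $1$. So let $t\ge1$ and $u\ne v$.

If $(t,u)$ is a root, then $\rho(t,u)=(t,u)$, whereas $\rho(t,v)$ is either $(t,v)$ or a cell in a lower layer. The two roots therefore differ, and the same holds if $(t,v)$ is a root. In particular, $\sigma_t(u,v)=0=s(u,v)$ if $\I(u)$ or $\I(v)$ is empty.

Otherwise, fix $u'\in\I(u)$ and $v'\in\I(v)$. The distinct cells $(t,u)$ and $(t,v)$ choose independently, so they point to $(t-1,u')$ and $(t-1,v')$ with probability $c/(|\I(u)||\I(v)|)$. Their roots are then $\rho(t-1,u')$ and $\rho(t-1,v')$. These depend only on the layers below $t$, and so are independent of the two choices. Hence
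\[
\sigma_t(u,v)=\frac{c}{|\I(u)|\,|\I(v)|}\sum_{u'\in\I(u)}\sum_{v'\in\I(v)}\sigma_{t-1}(u',v').
\]
Subtracting Equation~\eqref{eq:def} and applying the induction hypothesis gives $|\sigma_t(u,v)-s(u,v)|\le c\cdot c^{t-1}=c^t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
Section~\ref{sec:mpc} uses one sort and $k+4$ batches. By Fact~\ref{fact:sort} and Lemma~\ref{lem:query}, each takes $O(1)$ rounds and $O(B)$ space per machine, whatever the random choices are. The number of rounds is thus $O(k+1)=O(\log\log(4/\epsilon))$.

For large $n$ we have $B\ge n^{\alpha/2}$, so the constant in $O(B)$ does not depend on $C$. Choosing $C$ larger than this constant makes the space per machine at most $n^\alpha$. Equations~\eqref{eq:param} and~\eqref{eq:M} give $MS=O(m+NLn)=O(m+n\epsilon^{-2}\log n\log(2/\epsilon))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}

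\begin{proof}
Fix $u$. The bits $X_1(u),\dots,X_N(u)$ come from independent forests. By Equation~\eqref{eq:jump} and Lemma~\ref{lem:forest}, their common mean $\mu$ satisfies $|\mu-s(z,u)|\le c^L\le\epsilon/2$. By Fact~\ref{fact:hoeffding},
\[
\Pr\big[\,|\tilde s(z,u)-s(z,u)|>\epsilon\,\big]\le\Pr\big[\,|\tilde s(z,u)-\mu|\ge\epsilon/2\,\big]\le2e^{-N\epsilon^2/2}\le n^{-(q+1)}.
\]
A union bound over the $n$ nodes completes the proof.
\end{proof}

\end{document}
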